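# Computational Limits of Optimal Model Averaging for the Nonparametric Additive Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Averaging an additive model over all subsets of $d$ covariates involves $2^d$ fits. We ask when the risk of their best convex combination can be attained in polynomial time. We consider fixed designs with bounded condition number, normal errors, and spline bases whose size is at least a power of the sample size $n$, with total dimension $o(n)$. On a class of such problems where exhaustive Mallows averaging is asymptotically optimal, there are two thresholds. Fix $\gamma>0$. If $d\ge(\log n)^{1+\gamma}$, no polynomial-time rule with non-negative weights is asymptotically optimal, whatever screening it uses, unless the randomised exponential time hypothesis fails. If $d=n^{o(1)}$, optimality is nevertheless attained in polynomial time by a Mallows-type average of $n^{o(1)}$ models with weights of both signs. If $d\ge n^\gamma$, no polynomial-time estimator of any kind is optimal, under a standard hardness hypothesis for random parity equations. Both lower bounds are worst-case over the class. The new estimator rests on a formula that extrapolates every candidate fit from the fits near any one model. Its oracle inequality also covers uncertainty in the degree of smoothing.

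**Key words and phrases:** Additive model, Asymptotic optimality, Computational complexity, Model averaging, Model screening.

## 1. Introduction

The nonparametric additive model (Stone, 1985; Hastie and Tibshirani, 1990) writes a regression function as a sum of univariate functions, often fitted by splines. To use it one must decide, for each covariate, whether to include it and how much to smooth it. With $d$ covariates there are at least $2^d$ ways of doing so.

Frequentist model averaging combines the resulting fits instead of choosing among them. Its main theoretical support is asymptotic optimality, meaning that the data-driven average performs as well as the best convex combination of the candidates. Hansen (2007), Wan et al. (2010) and Zhang (2021) proved this property for Mallows averaging of linear models. Bellec (2018), Peng et al. (2025) and Peng (2025, 2026) obtained finite sample bounds. Liao et al. (2023) carried the theory to the additive model, with two Mallows-type estimators called AMA and AMAH.

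These estimators solve a quadratic programme with one variable per model. Liao et al. (2023, Remark 3) regard a few hundred models as manageable, which allows all subsets of about eight covariates. Beyond that they recommend screening, as in Yuan and Yang (2005) or Huang and Yang (2004). Screening preserves optimality if the retained models support nearly optimal weights (Zhang et al., 2016). Other proposals transform the regressors (Magnus et al., 2010; Zhu et al., 2023), work in an orthogonal basis (Peng, 2025), or build the candidate set adaptively (Cui and Yang, 2026). To our knowledge, it has not been determined when a fast procedure can match the best average of *all* the models under correlated covariates.

In linear regression a statistical obstacle comes first. Even with orthogonal regressors, no estimator uniformly matches the best all-subset average (Peng, 2025). In the additive model each covariate carries a growing number of coefficients. On the class that we study, this removes the statistical obstacle and leaves only the computational one. The hardness results of Natarajan (1995) and Zhang et al. (2014) do not settle the question, since they concern procedures that return a sparse coefficient vector.

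Our contribution is to locate the computational boundary. The table shows whether asymptotic optimality is possible in polynomial time on the class defined in Section 3. That class has well-conditioned designs, normal errors, spline bases of polynomial size, and candidate risks of a common order.

| Number of covariates | Non-negative weights | Arbitrary estimators |
|---|---|---|
| $d=O(\log n)$ | possible | possible |
| $(\log n)^{1+\gamma}\le d\le n^{o(1)}$ | impossible under the randomised exponential time hypothesis | possible, with signed weights |
| $d\ge n^\gamma$ | impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ | impossible under the random parity hypothesis |

Several ideas come from elsewhere. Our extrapolation argument adapts the interpolation method for partition functions (Barvinok, 2016). Pitt and Valiant (1988) showed that enlarging the set of permitted outputs can remove computational hardness. The use of random constraints to obtain lower bounds for unrestricted outputs follows Daniely et al. (2014) and Daniely (2016).

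Section 2 introduces the estimator and its properties. Section 3 gives the lower bounds, and Section 4 concludes. All proofs are in the appendices.

## 2. Model setup and the weight choice criterion

Consider the fixed design model

$$Y=\mu+e,\qquad \mu_i=g_0+\sum_{j=1}^d g_j(x_{ij}),\qquad e\sim N(0,\sigma^2I_n). \tag{2.1}$$

Additivity of $\mu$ is not used in this section, so all candidates may be misspecified.

Let $V_0\subset\mathbb R^n$ be the constant vectors. For $1\le j\le d$, let $V_j$ consist of the centred evaluations of a spline space at $x_{1j},\dots,x_{nj}$. Covariate $j$ has options $V_{j,0},\dots,V_{j,H}\subset V_j$, where $H\ge1$ and $V_{j,0}=V_j$. The option $\{0\}$ omits the covariate, and other options represent degrees of smoothing.

A model is a vector $m\in\{0,\dots,H\}^d$, so there are $M=(H+1)^d$ models. Let $P_m$ be the projection onto $V_0+\sum_jV_{j,m_j}$, and let $r_m$ be its rank. Write $P$ and $r$ for those of the largest model, and put $\hat\sigma^2=\|Y-PY\|^2/(n-r)$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

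For a weight vector $w$, define

$$P(w)=\sum_mw_mP_m,\qquad L(w)=\|P(w)Y-\mu\|^2,\qquad R(w)=EL(w).$$

Let $\mathcal W$ be the unit simplex in $\mathbb R^M$, let $R_m$ be the risk of model $m$, and let $\xi_n=\inf_{w\in\mathcal W}R(w)$. We call an estimator $\hat\mu$ asymptotically optimal if

$$\|\hat\mu-\mu\|^2\le\{1+o_p(1)\}\xi_n. \tag{2.2}$$

The AMAH estimator of Liao et al. (2023) minimises

$$\phi_H(w)=\|Y-P(w)Y\|^2+2\hat\sigma^2\sum_mw_mr_m \tag{2.3}$$

over $\mathcal W$. Their AMA estimator replaces $r_m$ by $nr_m/(n-r_m)$.

Let $B=(B_0,\dots,B_d)$, where the columns of $B_j$ form an orthonormal basis of $V_j$. We use two conditions.

**Condition (C.1).** $B'B$ is nonsingular, with condition number at most $\kappa$.

**Condition (C.2).** $r\le n/2$ and $\|\mu-P\mu\|^2\le\kappa'n\sigma^2$.

Condition (C.1) limits concurvity and can be checked from the design. The constant $\kappa$ need not be close to one. Condition (C.2) is a weak form of the dimension and signal bounds of Liao et al. (2023).

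Given models $m$ and $c$ and a set $U\subset\{1,\dots,d\}$, let $m^U$ be the model that agrees with $m$ on $U$ and with $c$ elsewhere. If the $V_j$ are orthogonal, then $P_m=\sum_jP_{m^{\{j\}}}-(d-1)P_c$. The following theorem is a counterpart of this identity for correlated covariates.

**Theorem 1.** *Assume Condition (C.1), and let $k\ge1$. There are real numbers $a_0,\dots,a_k$, depending only on $(\kappa,d,k)$ and satisfying $\sum_{|U|\le k}a_{|U|}=1$, such that*

$$A_{m,c}=\sum_{|U|\le k}a_{|U|}P_{m^U}$$

*obeys, for all $m$, $c$ and $\mu$,*

$$\|A_{m,c}-P_m\|\le C\theta^k,\qquad E\|(A_{m,c}-P_m)Y\|^2\le C\theta^{2k}(R_m+R_c).$$

*The constants $C$ and $\theta\in(0,1)$ depend only on $\kappa$.*

Proof. See the Appendix.

The constants do not depend on $d$. Thus the models near any reasonably good centre $c$ reproduce every other fit, provided that negative weights are allowed. This suggests the following procedure.

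First, decompose the largest fit as $PY=\sum_{j=0}^d\hat g_j$ with $\hat g_j\in V_j$. Choose a centre $\hat c$ one covariate at a time:

$$\hat c_j\in\operatorname*{argmin}_{0\le h\le H}\left\{\operatorname{dist}^2(\hat g_j,V_{j,h})+6\kappa\hat\sigma^2\dim V_{j,h}\right\}. \tag{2.4}$$

Next, let $\mathcal N_k(\hat c)$ contain the models that differ from $\hat c$ in at most $k$ coordinates. Their number $D$ is at most $(dH+1)^k$. Finally, let $\hat a$ minimise

$$\phi_\lambda(a)=\phi_H(a)+\lambda\hat\sigma^2\operatorname{tr}\{P(a)^2\} \tag{2.5}$$

over all real vectors $a$ that are supported on $\mathcal N_k(\hat c)$ and sum to one. We call $P(\hat a)Y$ the signed model average. It is found by solving a linear system with $D+1$ unknowns. The coefficients in Theorem 1 are needed only in the proofs.

**Remark 1.** Unrestricted combination weights go back at least to Granger and Ramanathan (1984), and Zhu and Zou (2024) studied quadratic penalties in model averaging. The new point here is that a short list of models with unrestricted weights can stand in for the whole simplex.

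Define

$$S(w)=\Big(\sum_mw_mR_m^{1/2}\Big)^2,\qquad w\in\mathcal W.$$

By Minkowski's inequality, $R(w)\le S(w)$. The two have the same order unless the errors of the candidates almost cancel in the average.

**Theorem 2.** *Assume Conditions (C.1) and (C.2), and let $k\ge1$ and $(r/n)^{1/2}\le\lambda\le1$. With probability at least $1-C/n$,*

$$L(\hat a)\le\inf_{w\in\mathcal W}\left\{L(w)+C\Big(\lambda+\frac{\theta^{2k}}{\lambda}\Big)S(w)\right\}+\frac{C\sigma^2D^2\log^2(nM)}{\lambda},$$

*where $C$ depends only on $\kappa$ and $\kappa'$.*

Proof. See the Appendix.

For the asymptotic version we add one condition.

**Condition (C.3).** $r/n\to0$, $\log(dH+1)=o(\log n)$, and $\xi_n/\sigma^2\ge n^\alpha$ for some $\alpha>0$ and all large $n$.

This allows $d$ and $H$ to grow faster than any power of $\log n$, and hence $M$ to grow faster than any power of $n$. We take

$$k=\left\lceil\{\log n/\log(dH+1)\}^{1/2}\right\rceil,\qquad\lambda=\max\{1/k,(r/n)^{1/2}\}. \tag{2.6}$$

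Let $K$ be the $d\times d$ matrix with zero diagonal whose other entries are the maximal correlations $\|B_j'B_l\|$. Let $\mathcal W(J)$ be the discrete weight set of Hansen (2007), consisting of the members of $\mathcal W$ whose entries are multiples of $1/J$.

**Theorem 3.** *Assume Conditions (C.1)–(C.3) with $\kappa$ and $\kappa'$ fixed, and use (2.6). Then $D=n^{o(1)}$, and the signed model average has the following properties.*

*(a) It satisfies (2.2) if $S(w^0)=O(\xi_n)$ for some minimiser $w^0$ of $R$ over $\mathcal W$.*

*(b) It satisfies (2.2), with no further condition on $\mu$, if each covariate has just the options $V_j$ and $\{0\}$, and $\|K\|\le1/4$.*

*(c) If the options of each covariate are nested, then for every fixed $J$, and with no further condition on $\mu$,*

$$L(\hat a)\le\{1+o_p(1)\}\inf_{w\in\mathcal W(J)}R(w).$$

Proof. See the Appendix.

## 3. Computational limits of weight choice

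We now show that neither the negative weights nor the restriction $d=n^{o(1)}$ can be dispensed with, subject to standard complexity hypotheses. Uncertainty about the covariates alone is enough for this.

In this section $\sigma=1$, and the candidates are the $2^d$ subsets of covariates. Each $V_j$ comes from the $(q+1)$-dimensional space of splines on $[0,1]$ with equidistant knots and a fixed positive degree.

**Condition (C.4).** The sequences $d=d_n$ and $q=q_n$ are computable in time polynomial in $n$. They satisfy $dq=o(n)$ and $q\ge n^\alpha$ for some $\alpha>0$.

The customary choice $q\asymp n^{1/5}$ is included. Fix any $\kappa>1$. Let $\mathcal C_n$ be the class of pairs, consisting of a rational design and a mean $\mu$, for which Condition (C.1) holds and

$$\dim V_j=q\quad(1\le j\le d),\qquad P\mu=\mu,\qquad\max_mR_m\le5\xi_n. \tag{3.1}$$

So the largest model is correct, and all candidate risks are of the order of $\xi_n$. We call an estimator *$\epsilon$-optimal* if

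$$\sup_{\mathcal C_n}\Pr\{\|\hat\mu-\mu\|^2>(1+\epsilon)\xi_n\}\to0.$$

**Theorem 4.** *Under Condition (C.4), $\inf_{w\in\mathcal W}L(w)/\xi_n\to1$ in probability, uniformly over $\mathcal C_n$. The AMA and AMAH estimators are $\epsilon$-optimal for every $\epsilon>0$. If $d=n^{o(1)}$, so is the signed model average with (2.6).*

Proof. See the Appendix.

Hence, on $\mathcal C_n$, benchmark (2.2) agrees with the loss benchmark of Liao et al. (2023), and there is no statistical obstacle to attaining it. When $d=O(\log n)$, minimising (2.3) is a convex quadratic programme of polynomial size. This gives the first row of the table in Section 1.

A *polynomial-time estimator* is a randomised algorithm that receives the design, may read binary digits of $Y$, and returns $\hat\mu$ in time polynomial in the length of the design. A *polynomial-time convex rule* instead returns a list of models with weights $\hat w\in\mathcal W$, and estimates $\mu$ by $P(\hat w)Y$. It may use any screening method and any criterion.

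The estimators above fit this framework once $Y$ is rounded to $n$ binary places. Such rounding changes only the constants in the bounds on $e$ used in their proofs.

An *$s$-parity system* is a list of equations $z_{i_1}\cdots z_{i_s}=b$, each involving $s$ distinct unknowns in $\{-1,1\}$ and a sign $b$. Its *value* is the largest fraction of equations that can hold together. In a *random* system, all index tuples and signs are independent and uniform. We consider three hypotheses.

**Hypothesis (H.1).** $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Hypothesis (H.2).** For no $\eta>0$ can a bounded-error randomised algorithm decide 3-SAT formulas of length $N$ in time $\exp(N^{1-\eta})$.

**Hypothesis (H.3).** For every integer $C\ge2$ there are $s\ge3$ and $\eta\in(0,1/2)$ with the following property. On $s$-parity systems with $N$ unknowns and $N^C$ equations, no randomised polynomial-time algorithm both accepts every system of value at least $1-\eta$ and rejects a random system, each with probability $1-o(1)$.

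Hypothesis (H.2) follows from the randomised exponential time hypothesis (Impagliazzo et al., 2001). Hypothesis (H.3) is a version of the random parity assumption of Daniely (2016); see also Feige (2002) and Alekhnovich (2003). Known polynomial-time algorithms need about $N^{s/2}$ equations (Allen et al., 2015), and sum-of-squares methods cannot do substantially better (Kothari et al., 2017).

**Theorem 5.** *Assume Condition (C.4), and let $\gamma>0$. Suppose either that $d_n\ge n^\gamma$ and (H.1) holds, or that $d_n\ge(\log n)^{1+\gamma}$ and (H.2) holds. Then there is $\epsilon>0$ such that no polynomial-time convex rule is $\epsilon$-optimal.*

Proof. See the Appendix.

**Theorem 6.** *Assume Condition (C.4) and (H.3), and let $d_n\ge n^\gamma$ for some $\gamma>0$. Then there is $\epsilon>0$ such that no polynomial-time estimator is $\epsilon$-optimal.*

Proof. See the Appendix.

**Remark 2.** Both theorems hold for every $\kappa>1$, so they apply arbitrarily close to orthogonality, with $\epsilon$ depending on $\kappa$. Under the assumptions of Theorem 5, every polynomial-time screening method followed by AMA or AMAH fails to be asymptotically optimal on $\mathcal C_n$.

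**Remark 3.** The two obstacles have different sources. With correlated covariates, $P(w)$ depends on the joint probabilities with which groups of covariates are included. Non-negative weights require these probabilities to come from one distribution on subsets, and that requirement can encode a hard system of equations. Signed weights remove the requirement, at the price of about $d^k$ free parameters. When $d=n^{o(1)}$ this price is negligible even for slowly growing $k$. Theorem 6 shows that no other fast method succeeds when $d$ is a power of $n$.

## 4. Concluding remarks

We have identified, up to the small gap above $d\asymp\log n$, when the best all-subset average of additive spline fits can be matched in polynomial time on $\mathcal C_n$. The positive results are unconditional, and the negative results rest on (H.1)–(H.3). Under (H.2), there is a wide range of $d$ in which the usual non-negativity constraint is exactly what makes optimal averaging intractable.

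Several questions remain. Our hard designs are specially constructed, and designs sampled from a smooth density may be easier. We do not know how far Condition (C.1), or the requirement on $S(w^0)$ in Theorem 3(a), can be relaxed. The constant $\theta$ may be close to one when $\kappa$ is large, and we have not studied numerically which values of $k$ suffice in practice. An extension to the additive autoregressive model would also be of interest.

## Appendices

We rescale so that $\sigma=1$, and let $C$ denote a constant that may change from line to line. Put $y=\log(nM)$ and $Q_m=P-P_m$, so that

$$R_m=\|\mu-P\mu\|^2+\|Q_m\mu\|^2+r_m.$$

We use the normal tail bound and the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard normal vector $e$, fixed $u$ and $A$, and $x\ge1$, with probability at least $1-C\exp(-x)$,

$$\begin{gathered}|u'e|\le C\|u\|x^{1/2},\qquad|e'Ae-\operatorname{tr}A|\le C(\|A\|_Fx^{1/2}+\|A\|x),\\ \|Ae\|^2\le2\|A\|_F^2+C\|A\|^2x.\end{gathered}\tag{A.1}$$

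With $x=2y$, these bounds hold for $O(M^2)$ choices of $u$ and $A$ simultaneously, with probability at least $1-C/n$.

### A.1 Lemmas and their proofs

**Lemma 1.** *Let $0<\rho<1$. There are constants $C$ and $\theta\in(0,1)$, and real linear functionals $\Lambda_k$ on real polynomials, all determined by $\rho$, with the following properties.*

*(i) $\Lambda_k1=1$, and $\Lambda_kf=0$ whenever $t^{k+1}$ divides $f(t)$.*

*(ii) Suppose that a polynomial $f$ equals $\sum_{i\ge1}f_i$ on $[0,1]$, where $f_i$ is a polynomial of degree at most $i$ with $|f_i|\le\rho^{i-1}$ on $[0,1]$. Then $|f(1)-\Lambda_kf|\le C\theta^k$.*

**Proof of Lemma 1.** Fix $\varrho\in(1,1/\rho)$. Let $\mathcal E$ be the interior of the ellipse with foci $0$ and $1$ whose semi-axes sum to $\varrho/2$. Take a conformal map $\psi$ from the unit disc onto $\mathcal E$ with $\psi(0)=0$, rotated so that $\theta=\psi^{-1}(1)\in(0,1)$.

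Define $\Lambda_kf$ by evaluating at $\theta$ the degree $k$ Taylor polynomial of $f\circ\psi$ about zero, and taking the real part. Part (i) follows from $\psi(0)=0$.

By Bernstein's inequality (DeVore and Lorentz, 1993, Chapter 4), a polynomial of degree $i$ that is bounded by one on $[0,1]$ is bounded by $\varrho^i$ on $\mathcal E$. Hence $\sum_if_i$ converges uniformly on $\mathcal E$, and its sum is $f$ by the identity theorem. Thus $|f|\le C$ on $\mathcal E$. By Cauchy's estimate, all Taylor coefficients of $f\circ\psi$ are bounded by $C$. The remainder at $\theta$ is therefore at most $C\theta^{k+1}/(1-\theta)$. $\square$

The second lemma turns parity equations into a regression problem. We work under Condition (C.4) and put $p=dq$. Identify a subset of covariates with $z\in\{-1,1\}^d$, where $z_j=1$ means inclusion.

Fix $s\ge3$. A *coloured system* gives each covariate a colour in $\{1,\dots,s\}$ and lists equations $\chi_\nu(z)=b_\nu$, $\nu=1,\dots,T$. Here $\chi_\nu(z)$ is the product of $s$ coordinates, one of each colour. Each covariate may occur in at most $q/3$ equations.

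*The design.* Let $0=t_0<t_1<\dots<t_q$ be the Greville points of the spline space. They are rational, and the space interpolates arbitrary values at them by the Schoenberg–Whitney theorem (de Boor, 2001). Fix a large integer $\ell$.

For each equation and each $\ell'\in\{\ell,\ell+1,\ell+2\}$, allot to each of its $s$ covariates a nonzero Greville point not yet used for that covariate. Create one *shared* row in which all $s$ covariates take their allotted values. For each of these covariates, also create $\ell'$ rows in which it alone takes its allotted value. Then create one *single* row for every remaining pair of a covariate and a nonzero Greville point. All unspecified entries are zero.

This uses $n_0\le(\ell+3)p=o(n)$ rows, and the remaining rows are zero. The design does not depend on the signs $b_\nu$.

For each covariate and each nonzero Greville point, form the indicator vector of the rows where that covariate takes that value. Let $W$ be the span of these $p$ vectors. It is the orthogonal sum of a $3s$-dimensional *block* for each equation and a line for each single row. Let $P_m^\circ$ be the projection onto the span of the indicators belonging to the covariates in $m$. The range of $P_m$ is obtained by adding the constants to that of $P_m^\circ$.

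*The mean.* All blocks are copies of one space. On a block, $P_m^\circ$ acts as a projection $\Pi(u)$ determined by the inclusion pattern $u\in\{-1,1\}^s$ of its covariates. Write $\chi(u)=u_1\cdots u_s$. For $|t|\le1$, define operators on the block by

$$\Phi_t=2^{-s}\sum_u\{1+t\chi(u)\}\Pi(u)=\Phi_0+t\Delta,\qquad\Gamma_t=(I-\Phi_t)^{-1}.$$

Under the law $2^{-s}\{1+t\chi(u)\}$, each covariate is included with probability $1/2$. As $\ell\to\infty$, the Gram matrix of the normalised indicators in a block tends to the identity. We can therefore fix $\ell$ so that $1+s/\ell<\kappa$ and every $\Phi_t$ has its eigenvalues in $[0.49,0.51]$.

Fix a rational $\delta\in(0,1]$. Draw $\mu\in W$ with independent parts, distributed as $N(0,\Gamma_{\delta b_\nu}-I)$ on block $\nu$ and as $N(0,1)$ on each single row. Let $Y=\mu+e$.

On block $\nu$, the observation $Y_\nu$ has covariance $\Gamma_{\delta b_\nu}$. The posterior mean of $\mu_\nu$ is $\Phi_{\delta b_\nu}Y_\nu$. The posterior covariance is $\Phi_{\delta b_\nu}$, whose trace is $3s/2$.

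Let $\Pi_\nu(w)$ be the restriction of $P^\circ(w)=\sum_mw_mP_m^\circ$ to block $\nu$. For a single row $i$, let $\omega_i(w)$ be the total weight of the models that include its covariate. Averaging over both $\mu$ and $e$ gives

$$\begin{aligned}\mathcal R(w)&:=E\|P^\circ(w)Y-\mu\|^2\\&=\frac p2+\sum_\nu\big\|\{\Pi_\nu(w)-\Phi_{\delta b_\nu}\}\Gamma_{\delta b_\nu}^{1/2}\big\|_F^2+2\sum_i\{\omega_i(w)-\tfrac12\}^2.\end{aligned}\tag{A.2}$$

The quantities $R(w)$ and $\xi_n$ continue to refer to the realised $\mu$.

**Lemma 2.** *The following hold uniformly over coloured systems.*

*(i) $\sup_{w\in\mathcal W}\{|L(w)-\mathcal R(w)|+|R(w)-\mathcal R(w)|\}=o_p(p)$. With probability tending to one, the design and $\mu$ belong to $\mathcal C_n$.*

*(ii) For every $z\in\{-1,1\}^d$ and $\tau\in[0,1]$, some $w\in\mathcal W$ satisfies*

$$\mathcal R(w)=\frac p2+\sum_\nu\{\tau\chi_\nu(z)-\delta b_\nu\}^2\operatorname{tr}(\Delta\Gamma_{\delta b_\nu}\Delta).$$

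*(iii) $\Delta\ne0$.*

*(iv) Let $s=3$ and $\delta=1$, and suppose that $\sum_\nu b_\nu\chi_\nu(z)\le T/2$ for all $z$. Then $\mathcal R(w)\ge p/2+c_0T$ on $\mathcal W$, where $c_0>0$ depends only on $\ell$.*

**Proof of Lemma 2.** (i) For models $m$ and $l$, the product $(P_m^\circ Y-\mu)'(P_l^\circ Y-\mu)$ is a quadratic form of bounded operator norm in $2p$ independent standard normal variables. Its expectation given $\mu$ is such a form plus a constant. There are $4^d$ pairs, and $d=o(p)$. By (A.1), all these variables lie within $o_p(p)$ of their means simultaneously. Summing with weights $w_mw_l$ proves the first claim with $P_m^\circ$ in place of $P_m$.

To restore the intercept, note that $P_m-P_m^\circ=u_mu_m'$, where $u_m$ is the unit vector along $(I-P_m^\circ)\mathbf 1$. Let $P_W$ be the projection onto $W$. Since $\|P_W\mathbf 1\|^2\le n_0$,

$$|u_m'\mu|\le\frac{n_0^{1/2}\|\mu\|}{(n-n_0)^{1/2}},\qquad|u_m'e|\le\frac{|\mathbf 1'e|+n_0^{1/2}\|P_We\|}{(n-n_0)^{1/2}}.$$

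Both bounds are $o_p(p^{1/2})$, and $E(u_m'e)^2=1$. So the intercept changes the losses and risks by $o_p(p)$, uniformly in $w$.

The normalised indicators of one covariate are orthonormal. The Gram matrix of all the normalised indicators has eigenvalues between $\ell/(\ell+1)$ and $(\ell+s)/(\ell+1)$. Centring multiplies the squared norm of a vector in $W$ by a factor in $[1-n_0/n,1]$. Hence Condition (C.1) holds for large $n$, and $\dim V_j=q$. Also $P\mu=\mu$.

Finally, $\max_mR_m\le\|\mu\|^2+p+1\le2.1p$ with probability tending to one, whereas $\xi_n\ge p/2-o_p(p)$ by (A.2). This verifies (3.1).

(ii) Draw $u\in\{-1,1\}^s$ with probability $2^{-s}\{1+\tau\chi(u)\}$. Include covariate $j$, of colour $a$, if and only if $u_az_j=1$. The resulting law $w$ has $\Pi_\nu(w)=\Phi_{\tau\chi_\nu(z)}$ and $\omega_i(w)=1/2$. Substitute these in (A.2).

(iii) Suppose that $u$ includes $h$ covariates. Their indicators associated with $\ell'$ have Gram matrix $\ell'I+\mathbf 1\mathbf 1'$. The diagonal entry of $\Pi(u)$ at the shared row is therefore $h/(\ell'+h)$. Using $1/(\ell'+h)=\int_0^1x^{\ell'+h-1}dx$, the same entry of $\Delta$ is

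$$-\ell'\int_0^1x^{\ell'-1}\Big(\frac{x-1}{2}\Big)^sdx\ne0.$$

(iv) The constant function and the three functions $h/(\ell'+h)$ are linearly independent on $\{0,1,2,3\}$. Indeed, a nontrivial combination is a nonzero rational function whose numerator has degree at most three.

Since $\chi(u)$ depends only on $h$, it follows that $\chi(u)=c_1+\operatorname{tr}\{\Psi\Pi(u)\}$ for a fixed number $c_1$ and a fixed matrix $\Psi$. Average this identity under $w$ and under the law defining $\Phi_{b_\nu}$, and subtract. Writing $E_w$ for the average under $w$, we obtain

$$|1-b_\nu E_w\chi_\nu|\le\|\Psi\|_F\|\Pi_\nu(w)-\Phi_{b_\nu}\|_F.$$

The left sides sum to at least $T/2$. Since $\Gamma_t\succeq I$, (A.2) and the Cauchy–Schwarz inequality give the claim with $c_0=1/(4\|\Psi\|_F^2)$. $\square$

The covariance matrices in this construction are rational and of bounded size, and the entries of $Y$ have bounded densities. Hence polynomially many digits of $\mu$ and $Y$ can be simulated in polynomial time, with total variation error $o(1)$. An algorithm that does so can run a polynomial-time procedure on these data and compute $\|\hat\mu-\mu\|$ to within $o(1)$.

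### A.2 Proof of Theorem 1

Let $E_m$ be the block diagonal orthogonal projection for which $BE_m$ has the same range as $P_m$, and let $F_m=I-E_m$. Let $X$ and $Z$ be the multiples of $B$ and $B(B'B)^{-1}$ that have operator norm one. With $\rho=\max(1/2,1-1/\kappa)$, we have $\|I-X'X\|\le\rho$ and $\|I-Z'Z\|\le\rho$.

Since $Z'B$ is a multiple of the identity, $Q_m$ is the projection onto the range of $ZF_m$. Neumann series for the inverses in the two projection formulas give

$$\begin{aligned}P_m&=\sum_{i\ge1}X\{E_m(I-X'X)\}^{i-1}E_mX',\\ Q_m&=\sum_{i\ge1}Z\{F_m(I-Z'Z)\}^{i-1}F_mZ'.\end{aligned}\tag{A.3}$$

The projection formula for $Q_m$ also gives

$$\|F_mZ'\mu\|^2\le\|Q_m\mu\|^2\le\kappa\|F_mZ'\mu\|^2. \tag{A.4}$$

Let $U$ contain each covariate independently with probability $t$, and consider the matrix polynomial

$$\mathcal P(t)=E_UP_{m^U}=\sum_Ut^{|U|}(1-t)^{d-|U|}P_{m^U}.$$

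Set $a_{|U|}=\Lambda_k\{t^{|U|}(1-t)^{d-|U|}\}$. By Lemma 1(i), these numbers vanish for $|U|>k$, and their sum over $U$ is one. Thus $\mathcal P(1)=P_m$ and $\Lambda_k\mathcal P=A_{m,c}$.

The matrices $E_{m^U}$ and $F_{m^U}$ are affine in the indicators of the events $j\in U$. So the $i$th term of either series in (A.3), applied to $m^U$ and averaged over $U$, is a polynomial in $t$ of degree at most $i$.

Let $t\in[0,1]$. The $i$th term of the first series has operator norm at most $\rho^{i-1}$. Because $r_{m^U}\le r_m+r_c$, its Frobenius norm is at most $\rho^{i-1}(r_m+r_c)^{1/2}$. Also

$$\|F_{m^U}Z'\mu\|^2\le\|F_mZ'\mu\|^2+\|F_cZ'\mu\|^2.$$

By (A.4), the $i$th term of the second series, applied to $\mu$, therefore has norm at most $\rho^{i-1}(\|Q_m\mu\|^2+\|Q_c\mu\|^2)^{1/2}$.

Apply Lemma 1(ii) to norm-one linear functionals of $\mathcal P(t)$ and of $\{P-\mathcal P(t)\}\mu$. This yields

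$$\|A_{m,c}-P_m\|\le C\theta^k,\qquad\|A_{m,c}-P_m\|_F^2\le C\theta^{2k}(r_m+r_c),$$

$$\|(A_{m,c}-P_m)\mu\|^2\le C\theta^{2k}(\|Q_m\mu\|^2+\|Q_c\mu\|^2).$$

Adding the last two bounds completes the proof. $\square$

### A.3 Proof of Theorem 2

We may assume that $n$ exceeds a large constant. Each event below has probability at least $1-C/n$.

*The variance estimator.* Expand $\|(I-P)(\mu+e)\|^2$ and use (A.1) with $x=\log n$. This gives

$$1-C(\log n/n)^{1/2}\le\hat\sigma^2\le1+4\|\mu-P\mu\|^2/n+C(\log n/n)^{1/2}.$$

By Condition (C.2) and $r/n\le\lambda^2$,

$$1/2\le\hat\sigma^2\le C,\qquad r(\hat\sigma^2-1)^2\le C(\lambda^2\|\mu-P\mu\|^2+y). \tag{A.5}$$

*The centre.* Write $P\mu=B\beta$ and $PY=B(\beta+\zeta)$. The diagonal entries of $B'B$ equal one, so its eigenvalues lie in $[1/\kappa,\kappa]$. Thus $\operatorname{cov}(\zeta)\preceq\kappa I$, and $\|Q_m\mu\|^2$ is within a factor $\kappa$ of $\|F_m\beta\|^2$.

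Let $E_{j,h}$ and $F_{j,h}$ be the $j$th diagonal blocks of $E_m$ and $F_m$ when $m_j=h$. Put $r_{j,h}=\dim V_{j,h}$. After subtracting $\|\zeta_j\|^2$, criterion (2.4) equals

$$\|F_{j,h}\beta_j\|^2+2\beta_j'F_{j,h}\zeta_j-\|E_{j,h}\zeta_j\|^2+6\kappa\hat\sigma^2r_{j,h}.$$

By (A.1), for all $j$ and $h$,

$$2|\beta_j'F_{j,h}\zeta_j|\le\tfrac12\|F_{j,h}\beta_j\|^2+Cy,\qquad\|E_{j,h}\zeta_j\|^2\le2\kappa r_{j,h}+Cy.$$

The shifted criterion therefore lies between $\tfrac12(\|F_{j,h}\beta_j\|^2+r_{j,h})-Cy$ and $C(\|F_{j,h}\beta_j\|^2+r_{j,h}+y)$. Summing over $j$ gives

$$R_{\hat c}\le C\min_mR_m+Cdy. \tag{A.6}$$

*The weights.* For each possible centre $c$, choose a Frobenius-orthonormal basis of the span of $\{P_m:m\in\mathcal N_k(c)\}$. Also choose an orthonormal basis of the span of $\{\mu-P_m\mu:m\in\mathcal N_k(c)\}$. Each basis has at most $D\le M$ elements.

Apply (A.1) to all these elements, and then use the Cauchy–Schwarz inequality. For every $c$ and every $A=P(a)$ with $a$ supported on $\mathcal N_k(c)$ and summing to one, we get

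$$|e'Ae-\operatorname{tr}A|\le CD^{1/2}y\|A\|_F,\qquad\|Ae\|\le C(Dy)^{1/2}\|A\|_F,$$

$$|e'(I-A)\mu|\le C(Dy)^{1/2}\|(I-A)\mu\|\le C(Dy)^{1/2}\{L(a)^{1/2}+\|Ae\|\}.$$

Also $|\operatorname{tr}A|\le r^{1/2}\|A\|_F$. Now

$$\phi_\lambda(a)-\|e\|^2-L(a)-\lambda\hat\sigma^2\|A\|_F^2=2e'(I-A)\mu-2(e'Ae-\operatorname{tr}A)+2(\hat\sigma^2-1)\operatorname{tr}A.$$

The absolute value of the right side is at most

$$\frac\lambda2\{L(a)+\|A\|_F^2\}+\frac C\lambda\{D^2y^2+r(\hat\sigma^2-1)^2\}.$$

Combine this with $\phi_\lambda(\hat a)\le\phi_\lambda(a)$ and (A.5). For every $a$ that is feasible in (2.5),

$$L(\hat a)\le(1+2\lambda)L(a)+C\lambda\{\|P(a)\|_F^2+\|\mu-P\mu\|^2\}+CD^2y^2/\lambda. \tag{A.7}$$

*The comparison.* Given $w\in\mathcal W$, take the feasible $a$ with $P(a)=\sum_mw_mA_{m,\hat c}$. Theorem 1 and (A.1) give, for all pairs $(m,c)$,

$$\|(A_{m,c}-P_m)Y\|\le C\theta^k(R_m+R_c)^{1/2}+Cy^{1/2},\qquad\|P_mY-\mu\|^2\le2R_m+Cy.$$

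Use the triangle inequality, (A.6) and $\min_mR_m\le S(w)$. Simultaneously for all $w$,

$$\|\{P(a)-P(w)\}Y\|^2\le C\theta^{2k}S(w)+Cdy,$$

$$L(w)+\|P(a)\|_F^2+\|\mu-P\mu\|^2\le CS(w)+Cdy.$$

Finally, $L(a)\le(1+\lambda)L(w)+2\lambda^{-1}\|\{P(a)-P(w)\}Y\|^2$. Substitute these three bounds in (A.7) and use $d\le D$. $\square$

### A.4 Proof of Theorem 3

Under (2.6), we have $k\to\infty$, $\lambda\to0$ and $\theta^{2k}/\lambda\le k\theta^{2k}\to0$. Also $\log D\le k\log(dH+1)=o(\log n)$. Hence $D^2y^2/\lambda=n^{o(1)}=o(\xi_n)$.

For any deterministic $w\in\mathcal W$, we have $\operatorname{var}L(w)\le4R(w)$, and so

$$L(w)/R(w)\to1\quad\text{in probability}. \tag{A.8}$$

*Part (a).* Take $w=w^0$ in Theorem 2 and use (A.8).

*Part (b).* Let $G=B'B$, and extend $K$ by a zero row and column for the intercept. The operator norms of the blocks of $I-G$ are the entries of $K$. Those of $I-G^{-1}$ are bounded by the entries of $\tilde K=\sum_{i\ge1}K^i$, and $\|\tilde K\|\le1/3$. In particular, (A.3) also holds with $X=B$ and $Z=BG^{-1}$, in which case $Z'\mu=\beta$.

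For $v\in\mathcal W$, let $\pi_j(v)$ be the total weight of the models that omit covariate $j$, with $\pi_0(v)=0$. Define

$$\alpha_1(v)^2=\sum_j\pi_j(v)^2\|\beta_j\|^2,\qquad\alpha_2(v)^2=\sum_j\{1-\pi_j(v)\}^2\dim V_j.$$

The $j$th block of $\sum_mv_m\{F_m(I-G^{-1})\}^{i-1}F_m\beta$ has norm at most $\sum_l(\tilde K^{i-1})_{jl}\pi_l(v)\|\beta_l\|$. The whole vector thus has norm at most $3^{1-i}\alpha_1(v)$.

Similarly, block $(j,l)$ of $\sum_mv_m\{E_m(I-G)\}^{i-1}E_m$ has Frobenius norm at most $(K^{i-1})_{jl}\{1-\pi_l(v)\}(\dim V_l)^{1/2}$. The whole matrix thus has Frobenius norm at most $4^{1-i}\alpha_2(v)$.

Both bounds are equalities for $i=1$, and the later terms sum to at most half of the first. Therefore

$$\|\mu-P\mu\|^2+\alpha_1(v)^2+\alpha_2(v)^2\le CR(v). \tag{A.9}$$

Let $w^0$ minimise $R$ over $\mathcal W$. By (A.9), the model that omits exactly the covariates with $\pi_j(w^0)>1/2$ has risk at most $C\xi_n$. So (A.6) gives $R_{\hat c}=O_p(\xi_n)$.

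Now draw $m$ from $w^0$, and draw $U$ as in Appendix A.2. The model $m^U$ omits covariate $j$ with probability $t\pi_j(w^0)+(1-t)\pi_j(c)$. By (A.9), its law has $\alpha_1$ and $\alpha_2$ at most $C(\xi_n+R_c)^{1/2}$.

Apply Lemma 1 as in Appendix A.2, using the present bounds on the terms of (A.3). For $A_c=\sum_mw_m^0A_{m,c}$, this gives

$$E\|\{A_c-P(w^0)\}Y\|^2\le C\theta^{2k}(\xi_n+R_c).$$

Theorem 1 also gives $\|A_c-P(w^0)\|\le C$. By (A.1), applied for all $c$, we obtain $\|\{A_{\hat c}-P(w^0)\}Y\|^2=o_p(\xi_n)$. Moreover $\|A_{\hat c}\|_F^2=O_p(\xi_n)$. The result follows from (A.7) and (A.8).

*Part (c).* Let $w\in\mathcal W(J)$, and put $\bar b=\sum_mw_m\|Q_m\mu\|^2$. Let the model $m_*$ use, for each covariate, the smallest option that occurs in the support of $w$. With $Z$ normalised as in Appendix A.2, (A.4) gives

$$\|Q_{m_*}\mu\|^2\le\kappa\sum_{m:w_m>0}\|F_mZ'\mu\|^2\le\kappa J\bar b.$$

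By nesting, $Q_{m_*}Q_m=Q_m$ on the support of $w$. Hence $\bar b=(Q_{m_*}\mu)'\{P-P(w)\}\mu$, and so $\bar b\le\kappa J\|\{P-P(w)\}\mu\|^2$. Also

$$\operatorname{tr}\{P(w)^2\}\ge\sum_mw_m^2r_m\ge J^{-1}\sum_mw_mr_m.$$

Thus $S(w)\le\sum_mw_mR_m\le\kappa JR(w)$. Apply Theorem 2 and (A.8) at a minimiser of $R$ over $\mathcal W(J)$. $\square$

### A.5 Proof of Theorem 4

On $\mathcal C_n$ we have $\xi_n\ge r/5\ge dq/5$, so $y=o(\xi_n)$. By (A.1) and (3.1), with probability at least $1-C/n$, each of

$$(P_mY-\mu)'(P_lY-\mu),\qquad e'Q_m\mu,\qquad e'P_me$$

is within $C\{(\xi_ny)^{1/2}+y\}=o(\xi_n)$ of its mean, for all $m$ and $l$. The first family gives $\sup_{\mathcal W}|L(w)-R(w)|=o_p(\xi_n)$, which proves the first assertion.

Since $P\mu=\mu$ and $r=o(n)$, we have $\hat\sigma^2\to1$ in probability. Uniformly on $\mathcal W$,

$$\phi_H(w)-\|e\|^2-L(w)=2\sum_mw_m\{e'Q_m\mu-e'P_me+\hat\sigma^2r_m\}=o_p(\xi_n).$$

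The AMA criterion differs from $\phi_H$ by at most $2\hat\sigma^2r^2/(n-r)=o_p(\xi_n)$. So both estimators have loss $\xi_n+o_p(\xi_n)$.

Finally, $S(w)\le5\xi_n$ on $\mathcal C_n$. If $d=n^{o(1)}$, Theorem 3(a) therefore applies along every sequence of problems in $\mathcal C_n$. This proves the last assertion. $\square$

### A.6 Proof of Theorem 5

We use the following result. For every $\eta>0$, a polynomial-time reduction maps 3-SAT formulas to 3-parity systems, so that satisfiable formulas give value at least $1-\eta$ and unsatisfiable formulas give value at most $1/2+\eta$ (Håstad, 2001). A formula of length $N_0$ can be mapped in this way to a system of size $N_0^{1+o(1)}$ (Moshkovitz and Raz, 2010).

Take $s=3$ and $\delta=1$ in Lemma 2, and put $C_1=4\max_\pm\operatorname{tr}(\Delta\Gamma_{\pm1}\Delta)$. Choose $\eta$ so that $9\eta<1/2$ and $C_1\eta\le c_0/4$. Consider a system produced by the reduction, with $N$ unknowns. By adding unused unknowns we may assume that $N\ge N_0$.

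Choose $n$ with $d_n\ge6N$. In the first case of the theorem, $n$ can be polynomial in $N$. In the second, we can take $n=\exp\{O(N^{1/(1+\gamma)})\}$.

*A coloured system.* Let $f_i$ be the fraction of all occurrences of unknowns that belong to unknown $i$. For each of the three colours, reserve $\lceil df_i/6\rceil$ covariates as copies of $i$. This uses at most $d/2+3N\le d$ covariates. Colour the others arbitrarily.

Generate $T=\lfloor p/36\rfloor$ equations independently. For each, pick an original equation uniformly, assign the three colours to its unknowns in random order, and replace each unknown by a uniformly chosen copy of the assigned colour.

Each covariate has expected number of occurrences at most $6T/d\le q/6$. By Chernoff's bound and $q\ge n^\alpha$, no covariate occurs more than $q/3$ times, with probability tending to one. Apply the construction of Appendix A.1.

*The satisfiable case.* Give each copy the value of its unknown in a best assignment. At most $\{\eta+o_p(1)\}T$ of the sampled equations fail. Lemma 2(i) and (ii), with $\tau=1$, give

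$$\xi_n\le p/2+c_0T/4+o_p(p). \tag{A.10}$$

*The unsatisfiable case.* Let $\mathcal T$ be the symmetric trilinear form for which $\mathcal T(x,x,x)$ is the average of $b\,x_{i_1}x_{i_2}x_{i_3}$ over the original equations. This cubic is odd, affine in each coordinate, and at most $2\eta$ on $\{-1,1\}^N$. Its absolute value is therefore at most $2\eta$ on $[-1,1]^N$.

Let $u_1,u_2,u_3$ be independent uniform signs, and put $x=u_1x^1+u_2x^2+u_3x^3$. Then

$$6\mathcal T(x^1,x^2,x^3)=E\{u_1u_2u_3\mathcal T(x,x,x)\}.$$

Hence $|\mathcal T(x^1,x^2,x^3)|\le9\eta$ whenever $x^1,x^2,x^3\in[-1,1]^N$.

Fix $z\in\{-1,1\}^d$, and let $x_i^a$ be the mean of $z$ over the copies of $i$ with colour $a$, or zero if there are none. Each sampled equation has $E\{b_\nu\chi_\nu(z)\}=\mathcal T(x^1,x^2,x^3)\le9\eta$. Since $T/d\to\infty$, Hoeffding's inequality and a union bound over $z$ show that the assumption of Lemma 2(iv) holds with probability tending to one. Therefore

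$$\inf_{w\in\mathcal W}L(w)\ge p/2+c_0T-o_p(p). \tag{A.11}$$

*The test.* Suppose that a polynomial-time convex rule is $\epsilon$-optimal with $\epsilon=c_0/400$. Run it on the simulated data, and declare the formula satisfiable if its loss is at most $p/2+c_0T/2$.

In the satisfiable case, the problem belongs to $\mathcal C_n$ with probability tending to one, and $\epsilon\xi_n\le\epsilon(p+1)\le c_0T/8$ for large $n$. By (A.10), the test is then correct with probability tending to one. In the unsatisfiable case, the same follows from (A.11).

The running time is polynomial in $n$ and $N_0$. In the first case of the theorem this contradicts (H.1). In the second it is at most $\exp\{N_0^{1/(1+\gamma)+o(1)}\}$, which contradicts (H.2). $\square$

### A.7 Proof of Theorem 6

Apply (H.3) with $C=\lceil1/\gamma\rceil+1$ to obtain $s$ and $\eta$, and put $v=1-2\eta$. Given a system with $N$ unknowns and $N^C$ equations, take $n=(2sN)^{\lceil1/\gamma\rceil}$. Then $d\ge2sN$.

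Keep $T=\lfloor p/(8s)\rfloor$ equations, sampled without replacement. This is possible because $T\le n\le N^C$ for large $N$. For each position $a\le s$ and each unknown, distribute its occurrences in position $a$ among as few covariates of colour $a$ as possible, with at most $\lfloor q/3\rfloor$ occurrences each. This uses at most $4sT/q+sN\le d$ covariates. Colour the others arbitrarily, and apply the construction of Appendix A.1.

*The choice of $\delta$.* Put $h_0=\operatorname{tr}(\Delta\Gamma_0\Delta)$, which is positive by Lemma 2(iii). Consider one block whose sign $b$ is uniform, and let $f_\pm$ be the densities of $N(0,\Gamma_{\pm\delta})$. Define

$$h_\delta=E\{\operatorname{var}(b\mid Y_\nu)\|\Delta Y_\nu\|^2\}=\int\frac{2f_+(x)f_-(x)}{f_+(x)+f_-(x)}\|\Delta x\|^2dx.$$

By Fatou's lemma, $\liminf_{\delta\to0}h_\delta\ge h_0$. We can thus fix a rational $\delta>0$ such that

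$$h_\delta\ge(1-v^2/4)h_0,\qquad(1-v^2)\max_\pm\operatorname{tr}(\Delta\Gamma_{\pm\delta}\Delta)\le(1-3v^2/4)h_0.$$

*Systems of value at least $1-\eta$.* A best assignment gives a vector $z$ with $\sum_\nu b_\nu\chi_\nu(z)\ge\{v-o_p(1)\}T$. Hence

$$\sum_\nu\{v\chi_\nu(z)-b_\nu\}^2\le\{1-v^2+o_p(1)\}T.$$

Lemma 2(i) and (ii), with $\tau=\delta v$, give

$$\xi_n\le p/2+T\delta^2h_0(1-3v^2/4)+o_p(p). \tag{A.12}$$

*Random systems.* Condition on the index tuples, and hence on the design. The signs $b_\nu$ remain independent and uniform, and the estimator does not receive them. Let $\zeta=\mu-E(\mu\mid Y)$, where the signs are also integrated out.

The parts of $\zeta$ on the blocks and single rows are independent and have bounded fourth moments. A single row contributes $1/2$ to $E\|\zeta\|^2$. Since $E(\mu_\nu\mid Y_\nu,b_\nu)=(\Phi_0+\delta b_\nu\Delta)Y_\nu$, a block contributes $3s/2+\delta^2h_\delta$. Thus

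$$\|\zeta\|^2=p/2+T\delta^2h_\delta+O_p(p^{1/2}).$$

For any estimator $\hat\mu$, let $u$ be a unit vector along $\hat\mu-E(\mu\mid Y)$, chosen arbitrarily if this difference is zero. Then

$$\|\hat\mu-\mu\|^2\ge\|\zeta\|^2-(u'\zeta)^2.$$

Given $Y$ and the internal randomness of the estimator, $u$ is fixed, and the parts $\zeta_i$ of $\zeta$ are independent with mean zero. The conditional mean of $(u'\zeta)^2$ is therefore at most

$$\max_iE(\|\zeta_i\|^2\mid Y)\le\Big\{\sum_iE(\|\zeta_i\|^4\mid Y)\Big\}^{1/2}=O_p(p^{1/2}).$$

It follows that

$$\|\hat\mu-\mu\|^2\ge p/2+T\delta^2h_0(1-v^2/4)-o_p(p). \tag{A.13}$$

*The test.* Suppose that a polynomial-time estimator is $\epsilon$-optimal with $\epsilon=\delta^2h_0v^2/(100s)$. Run it on the simulated data, and accept if its loss is at most $p/2+T\delta^2h_0(1-v^2/2)$.

For large $n$ we have $\epsilon\xi_n\le\epsilon(p+1)\le T\delta^2h_0v^2/8$. By Lemma 2(i) and (A.12), every system of value at least $1-\eta$ is accepted with probability $1-o(1)$. By (A.13), a random system is rejected with probability $1-o(1)$. The running time is polynomial in $N$, which contradicts (H.3). $\square$
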